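# Leaving One Repetition Out: A Short Proof of the MOMENTI Bound in Its Collision Model

Claude

*Autonomous unpublished manuscript*

## Abstract

MOMENTI, due to Ceccarello, Monaco and Silvestri, finds the top-$k$ motifs spanning $d$ dimensions of a time series of length $n$, using $L$ repetitions of locality sensitive hashing. Its main theorem bounds the expected number of distance computations by $O(n^{1+1/c}\log(1/\delta)+Lk)$, where $c$ is the contrast of the input and $\delta$ is the failure probability. The published proof relies on unstated assumptions about collision probabilities, about the hash exponent and the range of $k$, and about the size of the index.

We give a short proof of this bound under those assumptions, treating the hash exponent as a constant. The idea is to bound the work of each repetition by a stopping level that depends only on the other repetitions. Unlike the published argument, this bounds the full expectation, with no conditioning on success.

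We also show that the collision assumption holds for every input when $d=1$ and the number of dimensions is fixed. For every $d\ge2$ the bound is false without it.

## 1 Introduction

A motif of a multidimensional time series is a pair of subsequences that are close in some $d$ of its $D$ dimensions. Finding motifs by exhaustive search takes a quadratic number of distance computations. MOMENTI [1] hashes the subsequences instead, and compares those that share shorter and shorter hash prefixes until a stopping test succeeds.

The main theorem of [1], its Theorem 5.5, states that with $L\in\Omega(n^{1/c})$ repetitions the algorithm computes

$$O\left(n^{1+1/c}\log\frac1\delta+Lk\right) \tag{1}$$

distances in expectation. The published proof estimates the cost at an ideal prefix length and conditions on stopping at a second prefix length. It then compares the two costs and adds a correction for the unfinished round. Runs that stop later are not accounted for.

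The difficulty is that the same hash functions determine both when the search stops and how much each step costs. However, a single repetition matters little for stopping. If we ask when the *other* repetitions would stop the search, we get a bound that is independent of the repetition being charged, and its cost can be averaged directly.

This paper makes two contributions.

- We prove (1) from one union bound and this independence observation (Theorem 5.3). We assume that collision probabilities behave as in the proof in [1], that the hash exponent $\rho$ is a constant at most $1/c$, and that the index is large enough. When $\rho<1/c$, every $k\le n$ is allowed. When $\rho=1/c$ we need $\log k=O(\log(1/\delta))$, as does the published argument. Otherwise $\log(k/\delta)$ replaces $\log(1/\delta)$.
- We examine the collision assumption. Read literally, as a claim about all inputs, **the theorem of [1] is false for every $d\ge2$** (Theorem 6.3), so we do not prove it in that form. For wide enough hash buckets and a large enough index, we prove a bound that needs no collision assumption and uses a modified contrast (Theorem 6.2). For $d=1$ this gives (1) itself.

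*Organization.* Section 2 discusses earlier work, and Sections 3 and 4 recall the definitions and the algorithm. Section 5 contains the whole proof. Section 6, which the proof does not use, concerns the assumptions.

## 2 Related Work

Locality sensitive hashing (LSH) is due to Indyk and Motwani [2]. The Euclidean family used here is that of Datar et al. [3], who observed that $\rho<1/c$ for a suitable bucket width; see also [10, Appendix B]. Searching by decreasing prefix length is the method of the LSH Forest [4]. Stopping according to the collision probability of the best current candidate goes back to Dong et al. [5].

The closest earlier analysis is that of PUFFINN [6, Lemma 4], which the proof in [1] resembles. It compares the adaptive search with an optimally tuned search of failure probability $\delta/k$, conditioned on an event of probability $1-\delta$. Christiani, Pagh and Thorup [7] prove a high-probability comparison of this kind for a different query algorithm. Adaptive LSH was applied to one-dimensional motifs by Ceccarello and Gamper [8], and to closest pairs by Aumüller and Ceccarello [9].

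We keep the division of the pairs at ranks $k$ and $n$ from [1], and the union bound over the top $k$ from [6]. Our estimate for the first round is the usual argument behind Wald's identity. Leaving out one independent sample is a standard device in probability, though we know of no earlier use of it for this stopping rule.

## 3 Preliminaries

### 3.1 Time Series and Motifs

Fix a $D$-dimensional time series of length $n$, a window length $w$, and $d\in[D]$. A *pair* consists of two subsequences of length $w$ whose starting positions differ by more than $w/2$. Each dimension of each subsequence is z-normalized, that is, shifted and scaled to have mean $0$ and variance $1$.

A pair $v$ has one Euclidean distance in each dimension. Take the $d$ smallest of these distances. Their sum is $\operatorname{dist}_d(v)$ and their maximum is $\operatorname{dist}^{\max}_d(v)$.

List the pairs as $v_1,v_2,\dots$ by increasing $\operatorname{dist}_d$, breaking ties by a fixed rule, and call $v_t$ the $t$-th *motif*. This is the ranking used by the pseudocode and the proof in [1], neither of which enforces that paper's further requirement that different motifs do not overlap. We assume that there are at least $n$ pairs, that $k\le n$, and that $\operatorname{dist}_d(v_k)>0$.

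### 3.2 Locality Sensitive Hashing

For a fixed width $r>0$, a hash function maps $u\in\mathbb R^w$ to $\lfloor (g\cdot u+\beta)/r\rfloor$, where $g$ is a standard Gaussian vector and $\beta$ is uniform in $[0,r]$. Averaging first over $\beta$ shows that two vectors at distance $x$ collide with probability

$$P(x)=\mathbb E\,\max\{0,\,1-x|Z|/r\},\qquad Z\sim\mathcal N(0,1). \tag{2}$$

Thus $P$ is positive, decreasing and convex, with $P(0)=1$. For a pair $v$ we write

$$p_v=P\big(\operatorname{dist}^{\max}_d(v)\big)^d .$$

In asymptotic bounds, $\log(1/\delta)$ stands for $\ln(e/\delta)$. This matters only when $\delta$ is close to $1$.

## 4 Algorithm

We recall MOMENTI [1, Algorithms 1 and 2], with parameters $K\ge1$, $L\ge2$ and $\delta\in(0,1)$.

*Index construction.* For each repetition $j\in[L]$ and each dimension, draw $K$ hash functions, all independently. A pair *matches in the probe* $(i,j)$ if, in at least $d$ dimensions, its two subsequences agree on the first $i$ hash values of repetition $j$. We call $i$ the *level*. A pair that matches in $(i,j)$ also matches in $(i-1,j)$. Considering only the $d$ closest dimensions of a pair $v$ gives

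$$\Pr[v\text{ matches in }(i,j)]\ge p_v^{\,i}. \tag{3}$$

*Index traversal.* In rounds $i=K,K-1,\dots,1$, the algorithm runs the probes $(i,1),\dots,(i,L)$. A probe computes the distances of the pairs that match in it, and a queue keeps the $k$ best-ranked distinct pairs seen so far. Pairs that already matched in $(i+1,j)$ are skipped. This rule is described in [1, Section 6.2], and the count in the published proof relies on it. Hence *each repetition computes the distance of each pair at most once*.

After the probe $(i,j)$, if the queue is full and $v$ is its last pair, the algorithm stops when

$$(1-p_v^{\,i})^j\le\delta\quad(i=K),\qquad (1-p_v^{\,i})^j(1-p_v^{\,i+1})^{L-j}\le\delta\quad(i<K). \tag{4}$$

If the test never succeeds, the algorithm examines all pairs. We count this as a final probe $(0,1)$ in which every pair matches. Not skipping duplicates in this last probe at most doubles the total.

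## 5 Analysis

Throughout this section, $p\in(0,1)$ is a number such that $p_{v_t}\ge p$ for all $t\le k$, and

$$\lambda=\ln(ek/\delta)\ge1 .$$

### 5.1 Termination

**Definition 5.1.** A set $J$ of repetitions *settles* level $i\in[K]$ if $|J|p^i\ge\lambda$ and each of $v_1,\dots,v_k$ matches in $(i,j)$ for some $j\in J$.

**Lemma 5.1.** *If $J$ settles level $i$, then no probe after $(i,\max J)$ is run. The probability that a given $J$ does not settle level $i$ is at most $\exp(1-|J|p^i/\lambda)$.*

*Proof.* Put $s=|J|p^i$. Suppose that $J$ settles $i$ and the probe $(i,\max J)$ is run. After it the queue holds $v_1,\dots,v_k$, so the left side of (4) is at most $e^{-s}\le\delta$.

The second claim is trivial for $s\le\lambda$. For $s>\lambda$, by (3) and a union bound, the probability is at most $ke^{-s}\le e^{\lambda-s}\le e^{1-s/\lambda}$. ∎

### 5.2 Number of Distance Computations

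**Lemma 5.2.** *Let $0<q\le p$ and $\rho=\ln p/\ln q$. Suppose that, in a probe at any level $i$,*

*(a) each pair outside a fixed set of $m$ pairs matches with probability at most $Bp^i$;*

*(b) all but at most $n$ pairs match with probability at most $Bq^i$.*

*If $q^K\le1/n$ and $L\in\Omega(n^\rho\lambda)$, then MOMENTI computes $O(n^{1+\rho}\lambda+Lm)$ distances in expectation. The hidden constant depends only on the constant in $\Omega$ and on upper bounds for $B$, $1/p$ and $1/\rho$.*

*Proof.* The $m$ exceptional pairs cost at most $Lm$, so we ignore them. The expected number of other pairs matching in a probe at level $i$ is at most $BF(p^i)$, where

$$F(y)=ny+n^2y^{1/\rho}.$$

*First round.* By Lemma 5.1, the probe $(K,j)$ is run only if $\{1,\dots,j-1\}$ does not settle level $K$. This event is independent of repetition $j$, so the expected cost of the round is at most

$$BF(p^K)\sum_{j\ge1}e^{1-(j-1)p^K/\lambda}\le eB\,F(p^K)\left(1+\frac{\lambda}{p^K}\right).$$

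*Later rounds.* Fix a repetition $j$. Let $I$ be the largest level settled by the other $L-1$ repetitions, with $I=0$ if there is none. Put $Y=p^I$ if $I<K$, and $Y=0$ otherwise.

By Lemma 5.1 the search never goes below level $I$. After the first round, repetition $j$ therefore costs nothing if $I=K$, and otherwise at most the number of pairs matching in $(I,j)$. Since $I$ is independent of repetition $j$, its expected cost is at most $B\,\mathbb E F(Y)$.

Given $y\in(0,1]$, let $i<K$ be the largest level with $p^i\ge y$. If $Y\ge y$, then the other repetitions do not settle level $i+1$. As $p^{i+1}\ge py$, Lemma 5.1 gives $\Pr[Y\ge y]\le e^{1-y/\theta}$, where $\theta=\lambda/(p(L-1))$. Therefore

$$\mathbb E F(Y)\le\int_0^\infty F'(y)\,e^{1-y/\theta}\,dy=e\left(n\theta+\Gamma(1+1/\rho)\,n^2\theta^{1/\rho}\right)=O\big(F(\lambda/L)\big).$$

*Total.* Summing over $j$, both parts cost $O(\lambda F(y)/y)$, with $y=p^K$ and $y=\lambda/L$ respectively. Both values of $y$ are $O(n^{-\rho})$ by hypothesis, so $F(y)/y=n+n^2y^{1/\rho-1}=O(n^{1+\rho})$. ∎

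It remains to substitute the parameters of [1].

**Definition 5.2** ([1]). The *contrast* is $c=\operatorname{dist}^{\max}_d(v_n)/\operatorname{dist}^{\max}_d(v_k)$.

Set $p=p_{v_k}$, $q=p_{v_n}$ and $\rho=\ln p/\ln q$. The assumptions are as follows.

- **(A1) Collisions.** A pair $v$ matches in a probe at level $i$ with probability $O(p_v^{\,i})$. Moreover $p_{v_t}\ge p$ for $t\le k$, $p_{v_t}\le p$ for $t>k$, and $p_{v_t}\le q$ for $t>n$.
- **(A2) Exponent.** Both $1/p$ and $1/\rho$ are $O(1)$. Either (i) $\rho\le1/c-\Omega(1)$, or (ii) $\rho\le1/c$ and $\log k=O(\log(1/\delta))$.
- **(A3) Index size.** $q^K\le1/n$ and $L\in\Omega(n^{1/c}\log(1/\delta))$. For fixed $\delta$, the latter is the condition $L\in\Omega(n^{1/c})$ of [1].

**Theorem 5.3.** *Under (A1)–(A3), MOMENTI computes*

$$O\left(n^{1+1/c}\log\frac1\delta+Lk\right)$$

*distances in expectation.*

*Proof.* By (A1), conditions (a) and (b) of Lemma 5.2 hold with $m=k$ and $B=O(1)$. Since $k\le n$, either alternative in (A2) gives $n^\rho\lambda=O(n^{1/c}\log(1/\delta))$. By (A3) the lemma applies and yields the bound. ∎

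*Relation to the published proof.* Apart from the customary treatment of the exponent as a constant, each assumption corresponds to a step of the proof in [1].

- That proof takes the expected cost of a probe to be exactly $\sum_vp_v^{\,i}$, and it uses the three order relations in (A1).
- It uses $\rho=1/c$ and $1/p=O(1)$. It also takes $\log(1/\delta)/p^i$ repetitions to reveal all $k$ motifs, whereas the union bound asks for $\log(k/\delta)/p^i$. Alternative (ii) is the range in which these agree up to a constant. It includes constant $k$. It also includes every call with $\delta=\delta_0/k$, which is how [1] recovers the whole top $k$ with probability $1-\delta_0$. Outside (i) and (ii), but still with $\rho\le1/c$, Lemma 5.2 gives the theorem with $\log(k/\delta)$ in place of $\log(1/\delta)$, both in the bound and in (A3).
- It takes the search to stop at a level at least $\log n/\log(1/q)$. This presupposes that the level exists and that the $n^{1/c}\log(1/\delta)$ repetitions used there are available, which is (A3). Some dependence of $L$ on $\delta$ is unavoidable, since (4) never succeeds when $\delta<(1-\max_vp_v)^L$.

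## 6 Scope of the Assumptions

In general $p_v^{\,i}$ is only a lower bound on the probability of a match, so (A1) restricts the input. For $d=1$ it always holds, with constant $D$: a union bound over the dimensions gives the first part, and $\operatorname{dist}_1=\operatorname{dist}_1^{\max}$ gives the second. To go further we need two facts about $P$.

**Lemma 6.1.** *The function $\ln P$ is strictly concave on $[0,r/3]$. Moreover, $P(3x/2)\ge P(x)^2$ for every $x\ge0$.*

*Proof.* Rescale so that $r=1$. Differentiating (2) gives

$$P'(x)=-\sqrt{2/\pi}\,\big(1-e^{-1/(2x^2)}\big),\qquad P''(x)=\sqrt{2/\pi}\;x^{-3}e^{-1/(2x^2)}.$$

On $(0,1/3]$, $P''$ increases and $|P'|$ decreases. Evaluating them at $1/3$ shows that $PP''<1/4<(P')^2$ throughout this interval. Hence $(\ln P)''<0$ there.

For the second claim, convexity and $P(0)=1$ give $P(3x/2)\ge(3P(x)-1)/2$. This is at least $P(x)^2$ when $P(x)\ge1/2$. For the other case, let $\varphi$ be the density of $|Z|$. Since $\varphi$ decreases, $xP(x)=\int_0^1(1-t)\varphi(t/x)\,dt$ is nondecreasing. So $P(3x/2)\ge\frac23P(x)$, which is at least $P(x)^2$ when $P(x)\le1/2$. ∎

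### 6.1 A Bound Without the Collision Assumption

Define

$$R=\max_{t\le k}\operatorname{dist}^{\max}_d(v_t),\qquad \bar c=\frac{\operatorname{dist}_d(v_n)}{dR},\qquad m=\big|\{v:\operatorname{dist}_d(v)<dR\}\big| .$$

If $\bar c>1$ then $m<n$. For $d=1$ we have $\bar c=c$ and $m<k$, so the next theorem gives (1).

**Theorem 6.2.** *Suppose that $\bar c>1$, $r\ge3\operatorname{dist}_d(v_n)$, $P(\bar cR)^{dK}\le1/n$ and $L\in\Omega(n^{1/\bar c}\log(1/\delta))$. Then MOMENTI computes*

$$O\left(n^{1+1/\bar c}\log\frac1\delta+Lm\right)$$

*distances in expectation. The hidden constant depends only on $D$, $\bar c$, $r/R$ and the constant in $\Omega$.*

*Proof.* Let $y\in\{R,\bar cR\}$, so that $dy\le r/3$, and let $v$ be a pair with $\operatorname{dist}_d(v)\ge dy$. Its distances $x_1,\dots,x_d$ in any $d$ dimensions sum to at least $dy$. Scaling them down to sum to $dy$ can only increase $\prod_fP(x_f)$. By the concavity in Lemma 6.1, this product is therefore at most $P(y)^d$. Hence $v$ matches in a probe at level $i$ with probability at most $\binom DdP(y)^{di}$.

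Conditions (a) and (b) of Lemma 5.2 thus hold with $p=P(R)^d$, $q=P(\bar cR)^d$ and $B=\binom Dd$. The choice of $R$ gives $p_{v_t}\ge p$ for $t\le k$.

Strict concavity and $\ln P(0)=0$ give $\rho<1/\bar c$, with a gap that depends only on $\bar c$ and $r/R$. So $n^\rho\lambda=O(n^{1/\bar c}\log(1/\delta))$, and Lemma 5.2 applies. ∎

### 6.2 A Quadratic Instance

**Theorem 6.3.** *Let $D=d\ge2$ and $k=1$. For all large $n$ there are a time series and a window length with contrast $c=\sqrt2+o(1)$ on which, for every $r$, $K$, $L$ and $\delta$, MOMENTI computes at least $(1-\delta)(1/2-o(1))n^2$ distances in expectation.*

For $\delta=1/2$ and $L=\lceil n^{3/4}\rceil$, the bound (1) would be $O(n^{1.71})$. Taking $r=5R$ and $K$ large satisfies (A2) and (A3), so (A1) cannot be dropped.

*Proof.* Let $w=2\lceil\ln^2n\rceil$, so that there are $(1/2-o(1))n^2$ pairs. In dimensions $2,\dots,d$ use the series $1,2,\dots,n$. All its normalized windows coincide, so these dimensions contribute distance $0$ and always collide. Both $\operatorname{dist}_d(v)$ and $\operatorname{dist}_d^{\max}(v)$ then equal the distance $x_v$ in the first dimension.

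In the first dimension we use a standard planted instance. Take independent uniform signs, and overwrite positions $2w+1,\dots,2w+w/2$ with a copy of positions $1,\dots,w/2$. Before normalization, the windows starting at $a<b$ have expected inner product $w/2-a+1$ if $b=a+2w$ and $a\le w/2$, and $0$ otherwise.

McDiarmid's inequality [11] states that a function of $N$ independent variables, each of which can change it by at most $\Delta$, deviates from its mean by $t$ or more with probability at most $2\exp(-2t^2/(N\Delta^2))$. Apply it to every such inner product and every window sum, with $N\le2w$, $\Delta=8$ and $t=w(\ln n)^{-1/4}$. Each failure probability is $n^{-\omega(1)}$, so we can fix signs for which all deviations are $o(w)$.

Every window then has mean $o(1)$ and variance $1-o(1)$. The largest correlation of a pair is $1/2+o(1)$, no correlation is below $-o(1)$, and all but $w/2$ correlations are $o(1)$. A pair with correlation $\tau$ has $x_v^2=2w(1-\tau)$. It follows that $R=x_{v_1}=(1+o(1))\sqrt w$, that $c=\sqrt2+o(1)$, and that $R\le x_v\le3R/2$ for every pair when $n$ is large.

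Put $p=P(R)^d$. Every pair has $p_v\le p$. On the other hand, by Lemma 6.1, every pair matches in a probe at level $i$ with probability

$$P(x_v)^i\ge P(R)^{2i}\ge p^i .$$

Consider the first probe at which (4) holds with $p$ in place of $p_v$. This probe is not random, and the algorithm cannot stop before running it. If there is no such probe, all pairs are examined. Otherwise, by independence of the repetitions, the probability that a given pair has not matched by then is at most the left side of (4) evaluated at $p$, which is at most $\delta$. In either case each distance is computed with probability at least $1-\delta$. ∎

## 7 Conclusions

Under (A1)–(A3), the MOMENTI bound follows by charging each repetition against a stopping level set by the others. The argument needs no ideal prefix length, no comparison between levels and no conditioning. For $d\ge2$ the collision assumption cannot be dropped, because the stopping test treats all $d$ dimensions as being as distant as the worst one, while only one of them may separate the pairs.

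## References

[1] M. Ceccarello, F. P. Monaco, F. Silvestri. MOMENTI: Scalable Motif Mining in Multidimensional Time Series. *PVLDB* 18(10), 2025. arXiv:2502.14446.

[2] P. Indyk, R. Motwani. Approximate Nearest Neighbors: Towards Removing the Curse of Dimensionality. *STOC*, 1998.

[3] M. Datar, N. Immorlica, P. Indyk, V. S. Mirrokni. Locality-Sensitive Hashing Scheme Based on p-Stable Distributions. *SoCG*, 2004.

[4] M. Bawa, T. Condie, P. Ganesan. LSH Forest: Self-Tuning Indexes for Similarity Search. *WWW*, 2005.

[5] W. Dong, Z. Wang, W. Josephson, M. Charikar, K. Li. Modeling LSH for Performance Tuning. *CIKM*, 2008.

[6] M. Aumüller, T. Christiani, R. Pagh, M. Vesterli. PUFFINN: Parameterless and Universally Fast FInding of Nearest Neighbors. *ESA*, 2019. arXiv:1906.12211.

[7] T. Christiani, R. Pagh, M. Thorup. Confirmation Sampling for Exact Nearest Neighbor Search. *SISAP*, 2020. arXiv:1812.02603.

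[8] M. Ceccarello, J. Gamper. Fast and Scalable Mining of Time Series Motifs with Probabilistic Guarantees. *PVLDB* 15(13):3841–3853, 2022.

[9] M. Aumüller, M. Ceccarello. Solving k-Closest Pairs in High-Dimensional Data. *SISAP*, 2023.

[10] M. Daliri, M. Daneshvaramoli, P. Dutta, E. Liberty, C. Musco, C. Musco, T. Suel. On Worst-Case Guarantees for Graph-Based Nearest-Neighbor Search. arXiv:2610.38133, 2026.

[11] C. McDiarmid. On the Method of Bounded Differences. *Surveys in Combinatorics*, 1989.
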